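\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\mainmatter

\title{Approximate Counting of Essential Graphs Via MCMC: The Chain Started at the Empty Graph Gets Trapped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Chain Started at the Empty Graph Gets Trapped}
\institute{}
\maketitle

\begin{abstract}
In \cite{Penna2007,Penna2013}, the ratio of essential graphs (EGs) to directed acyclic graphs is estimated by running a Markov chain on EGs from the empty graph. We prove that no polynomial number of transitions suffices for this. There is a $\gamma>0$ such that, with probability tending to 1, the chain on $n$ nodes keeps more than $n^{1/4}$ parentless nodes during its first $\exp(n^{\gamma})$ transitions. Almost no EG has that many. Hence the total variation distance from the uniform distribution tends to 1 and, for runs of between $n^2$ and $\exp(n^\gamma)$ transitions, the estimated ratio tends to infinity. The cause is a large undirected subgraph that the chain builds and cannot dissolve. We also show that the mixing time from the worst initial state is $\Omega(2^{n/2})$.
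\end{abstract}

\section{Introduction}

The structure of a Bayesian network can be sought among directed acyclic graphs (DAGs) or among their Markov equivalence classes, each of which is represented by an essential graph (EG).\footnote{Graphs are labeled, and $\#EGs$, $\#DAGs$, etc.\ count the graphs on $n$ nodes.} The ratio $\frac{\#EGs}{\#DAGs}$ says how much smaller the second space is. Gillispie and Perlman found it by enumeration for $n\le 10$ \cite{GP2002}. To go further, Pe\~na sampled EGs with a Markov chain (MC) that adds and deletes edges and rejects any graph that is not an EG \cite{Penna2007}. Chains of this kind go back to Madigan et al.\ \cite{MAPV1996}. Each EG in the sample is the last state of a run from the empty EG. If $R$ is the fraction of the sample made up of essential DAGs (EDAGs), i.e.\ of EGs without undirected edges, then the estimate of $\frac{\#EGs}{\#DAGs}$ is
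\begin{equation}\label{eq:est}
\frac{\#EDAGs}{\#DAGs}\,\frac{1}{R},
\end{equation}
where the first factor is known exactly. Runs of $10^6$ transitions gave values near 0.27. However, the estimates in \cite{Penna2013} rose steadily between 25 and 30 nodes, and the runs were made twice as long for 31 nodes. This raises the question of how fast their length must grow with $n$.

Later work has clarified the quantity being estimated, but not the sampler. Schmid and Sly proved that $\frac{\#EGs}{\#DAGs}$ has a positive limit \cite{SS2022}. He et al.\ designed a different MC, which repairs the modified graph instead of rejecting it \cite{HJY2013}. Bernstein and Tetali simplified the proof that this MC is ergodic, and showed that an MC on the DAGs within one equivalence class can be exponentially slow \cite{BT2017}. Zhou and Chang proved rapid mixing of a sampler of equivalence classes whose target is a concentrated posterior over sparse models \cite{ZC2021}. We know of no nontrivial bound on the convergence time of the MC in \cite{Penna2007,Penna2013}.

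In this paper, we show that the runs must be longer than $\exp(n^\gamma)$ for some $\gamma>0$. The bound holds for the initial state that is actually used, and for any fixed positive probabilities of the different modifications. An exponential bound for the worst initial state follows from a short bottleneck argument, but such an argument says nothing about the empty EG. For that, we have to follow the MC far from equilibrium. Our main tool is a Hardy-type inequality for the graph whose vertices are all the chordal graphs on a given node set.

Section \ref{sec:chain} defines the MC and treats the worst initial state. Section \ref{sec:empty} states the main theorem and reduces it to three estimates. Section \ref{sec:discussion} discusses consequences and open problems. Three appendices contain the remaining proofs.

\section{Slow Convergence from the Worst EG}\label{sec:chain}

We call undirected edges lines and directed edges arrows. A clique is a set of nodes pairwise joined by lines. The parents of $v$ are denoted by $\pa(v)$. A \emph{source} is a node without parents. A source is \emph{isolated} if it has no lines, although it may have children.

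The MC has seven modifications: doing nothing, adding or deleting a line, adding or deleting an arrow, and adding or deleting an immorality. An immorality is an induced subgraph $u\to v\leftarrow w$, and its two arrows are added or deleted together. A transition draws a modification and the nodes involved uniformly. The modification is performed if it is applicable and yields an EG, and otherwise the state does not change.

We use only the following property of the proposals. The addition of a given arrow is proposed with probability $p=\Theta(n^{-2})$, that of a given line with probability $ap$, and that of a given immorality with probability $bp/n$, where $a,b=\Theta(1)$. The same holds for deletions. With uniform choices and nodes drawn with replacement, $p=1/(7n^2)$ and $a=b=2$. The MC is symmetric, so the uniform distribution is stationary.

The next lemma restates the characterization of EGs in \cite{AMP1997}. The version for graphs without lines is \cite[Proposition 1]{BT2017}. Call a set \emph{forbidden} if it equals $\pa(u)\cup Q$ for a clique $Q$ and a node $u\in Q$.

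\begin{lemma}\label{lem:eg}
A graph is an EG if and only if {\rm(E1)} its arrows form no directed cycle, {\rm(E2)} nodes joined by a line have the same parents, {\rm(E3)} its lines form a chordal graph, and {\rm(E4)} no node has a forbidden parent set.
\end{lemma}

\begin{proof}
By \cite[Theorem 4.1]{AMP1997}, a graph is an EG if and only if it has no partially directed cycle, it has no induced $u\to v-w$, it satisfies (E3), and all its arrows are strongly protected. The first two conditions together are equivalent to (E1) and (E2). An arrow $u\to v$ is strongly protected if some parent of $u$ is not adjacent to $v$, or some other parent of $v$ is not adjacent to $u$, or some parent of $v$ is a child of $u$, or two non-adjacent parents of $v$ are joined to $u$ by lines. All four alternatives fail exactly when $\pa(v)=\pa(u)\cup Q$ for a clique $Q\ni u$. \qed
\end{proof}

By (E2), no transition changes the parents of a node that has a line. Deleting a line creates no forbidden set, so it is accepted whenever it preserves chordality.

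We need two counting results. The ratio $\frac{\#EDAGs}{\#DAGs}$ tends to a positive constant, about $1/13.65$ \cite{Steinsky2004}. The number $\ch_n$ of chordal graphs on $n$ nodes is asymptotic to $\sum_k\binom nk2^{k(n-k)}$ \cite{BRW1985}, and so $\ch_n=\Theta(2^{n^2/4+n}/\sqrt n)$.

\begin{lemma}\label{lem:few}
The fraction of EGs with more than $n^{1/4}$ sources tends to 0.
\end{lemma}

\begin{proof}
Let $A_n$ be the number of DAGs on $n$ nodes. Pick a DAG in the class of each EG with $k$ sources. In this DAG, the $k$ nodes induce a chordal skeleton and have no parents elsewhere. Hence there are at most $\binom nk k!\,\ch_k\,2^{k(n-k)}A_{n-k}$ such EGs. Since $A_n\ge2^{\binom k2+k(n-k)}A_{n-k}$, this is at most $2^{-k^2/4+O(k\log n)}A_n$. Now sum over $k>n^{1/4}$ and use $\#EGs\ge\#EDAGs=\Omega(A_n)$. \qed
\end{proof}

\begin{thm}\label{the:worst}
The mixing time of the MC is $\Omega(2^{n/2})$.
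\end{thm}

\begin{proof}
Let $\mathcal U$ be the set of EGs with no arrows and no isolated nodes, so that $|\mathcal U|\ge\ch_n-n\,\ch_{n-1}$. The MC can leave $\mathcal U$ only by deleting the last line of a node. There are at most $n^2\ch_{n-1}$ such transitions, each of probability $ap$. If the initial state is uniform on $\mathcal U$, then no state ever has probability above $1/|\mathcal U|$. Thus the MC leaves $\mathcal U$ within $k$ transitions with probability $O(k\,\ch_{n-1}/\ch_n)=O(k2^{-n/2})$. By Lemma \ref{lem:few}, the stationary probability of $\mathcal U$ tends to 0. \qed
\end{proof}

\section{Slow Convergence from the Empty EG}\label{sec:empty}

We write whp for ``with probability tending to 1 as $n\to\infty$''.

\begin{thm}\label{the:main}
There is a $\gamma>0$ such that the following holds whp for the MC started at the empty EG. For every $k\le\exp(n^\gamma)$, the state after $k$ transitions has more than $n^{1/4}$ sources. If moreover $k\ge n^2$, then this state has a line.
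\end{thm}

\begin{corollary}\label{cor:est}
Consider runs of $k(n)\le\exp(n^\gamma)$ transitions from the empty EG. The total variation distance between the last state and a uniform EG tends to 1. If moreover $k(n)\ge n^2$, then the estimate \eqref{eq:est} tends to infinity in probability, whatever the sample size.\footnote{We read $1/0$ as $\infty$. The true ratio is of course at most 1.}
\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{lem:few}. For the second, $\E R\to0$ while $\frac{\#EDAGs}{\#DAGs}$ has a positive limit. \qed
\end{proof}

The idea behind Theorem \ref{the:main} is as follows. In the first $O(n)$ transitions, a linear number of nodes get a line before they get a parent. Such a node can get a parent only after becoming isolated again. By then, almost every non-source is its descendant, and so it is much more likely to get a new line than a parent. Dissolving the set of sources therefore takes many isolations per node. Each isolation lets the chordal graph on the sources escape to a much larger family of graphs. We show that the MC is very unlikely to pass up all these chances.

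\subsubsection*{Notation.}
We let the transitions occur at the points of a Poisson process of rate $1/p$. Each proposal then has its own independent Poisson clock, of rate 1 for an arrow, $a$ for a line, and $b/n$ for an immorality. A given arrow is added or deleted at total rate at most $1+b$. Put
\[
s=\lceil n^\gamma\rceil,\qquad q=5s,\qquad T=e^s,\qquad N=\lceil n^{1/2}\rceil .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$ and $s^{O(1)}$, do not depend on $\gamma$. We take $\gamma$ so small that the finitely many inequalities of the form $s^{O(1)}\le n^c$ used below hold for large $n$. We often use the following standard bound.
\begin{itemize}
\item[(P)] Suppose that events occur at a predictable rate $f_t$. Except with probability $e^{-x}$, their number up to $t$ is at most $2\int_0^tf_r\,dr+x$ for all $t$.
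\end{itemize}
It holds because $\exp(\text{number}-(e-1)\int f)$ is a supermartingale.

For a chordal graph $x$ with $\nu$ nodes, let $\iota(x)$ be its number of isolated nodes, and let $j(x)$ be $\nu$ minus the size of its largest clique. Let $\epsilon(x)=2^{-j(x)}$ if $j(x)\le q$, and $\epsilon(x)=0$ otherwise. For a real function $g$ on the chordal graphs with a given node set, let $\mathcal E(g)=\sum(g(x)-g(y))^2$, where the sum is over the unordered pairs that differ in one line. The following inequality is proven in Appendix A.

\begin{thm}\label{the:hardy}
There is a constant $\kappa$ such that $V(x)=s^{-\kappa}\nu\,(\iota(x)+\epsilon(x))$ satisfies
\[
\sum_xV(x)g(x)^2\le a\,\mathcal E(g)+e^{-s}\sum_xg(x)^2
\]
for all large $n$, every node set of size $\nu\in(n^{1/4},n]$, and every $g$.
\end{thm}

Let $S_t$ be the set of sources at time $t$, and $X_t$ the chordal graph that they induce. The set $S_t$ changes only by losing or gaining one isolated node. Let $\sigma$ and $\tau$ be the first times at which $|S_t|\le N$ and $|S_t|\le n^{1/4}$, respectively.

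A \emph{veto} is a proposal to add a line to $X_t$ that preserves chordality but is rejected because of (E4). An \emph{incident} is a veto or a change of $S_t$. Between incidents, $X_t$ simply adds and deletes lines at rate $a$, subject to chordality. Let $I(t)$ be the number of incidents in $(\sigma,t]$, and let
\[
H(t)=\int_\sigma^tV(X_r)\,dr .
\]

\begin{proof}[of Theorem \ref{the:main}]
We claim that whp either $\tau>T$ or the following three estimates hold:
\begin{itemize}
\item[(i)] $H(\tau)\le2sI(\tau)+2N$,
\item[(ii)] $H(\tau)\ge N^{4/3}/s^{O(1)}$, and
\item[(iii)] $I(\tau)\le s^{O(1)}(N+n^{-1/8}H(\tau))$.
\end{itemize}
Estimates (i) and (iii) give $H(\tau)\le s^{O(1)}N$, which contradicts (ii). Hence $\tau>T$ whp. By Lemma \ref{lem:settle} in Appendix B, whp at most $s^8$ sources are isolated at any time in $[s^2/n,T]$, so that there is a line. Whp, fewer than $n^2$ transitions occur by time $s^2/n$, and more than $\exp(n^\gamma)$ by time $T$. The theorem follows.

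Estimates (ii) and (iii) are proven in Appendix C. Here we prove (i). Let $\mathcal X$ be the set of chordal graphs on subsets of $\{1,\dots,n\}$ of size greater than $n^{1/4}$, and $\partial$ the set of those on subsets of size $\lfloor n^{1/4}\rfloor$. Then $|\partial|\le e^N$. Let $L$ be the generator on $\mathcal X$ that performs each chordality-preserving addition or deletion of a line at rate $a$. Let $J$ be the symmetric 0-1 matrix on $\mathcal X\cup\partial$ that links the graphs differing by one isolated node. Its norm is at most $n$. Put $\lambda=e^{-s}$ and $\theta=e^{-2s}$, and consider on $\mathcal X$ the symmetric matrix
\[
\Gamma=3\lambda-L-V-\theta n^2J .
\]
By Theorem \ref{the:hardy}, its eigenvalues are at least $2\lambda-\theta n^3\ge\lambda$. Its off-diagonal entries are non-positive, so $\Gamma^{-1}$ has non-negative entries. Define $\varphi=\Gamma^{-1}(\theta n^2J\mathbf 1_\partial)$ on $\mathcal X$ and $\varphi=1$ on $\partial$. Bounding the entries of $\varphi$ by its Euclidean norm, we get $0\le\varphi\le|\partial|^{1/2}$. Moreover,
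\[
L\varphi+V\varphi+\theta n^2J\varphi=3\lambda\varphi\quad\text{on }\mathcal X .
\]

Now consider, for $\sigma\le t\le\tau$,
\[
Z_t=\varphi(X_t)\,\theta^{I(t)}\exp\big(H(t)-4\lambda(t-\sigma)\big).
\]
We compute its drift at $X_t=x$, leaving out the last two factors. An accepted change of a line contributes its term in $L\varphi(x)$. A vetoed change from $x$ to $y$ contributes $a(\theta-1)\varphi(x)$, which is at most $a(\varphi(y)-\varphi(x))+a\theta\varphi(x)$. Each possible change of $S_t$ has rate at most $n^2$, so these changes contribute at most $\theta n^2J\varphi(x)$. The drift is thus at most
\[
L\varphi+an^2\theta\varphi+\theta n^2J\varphi+(V-4\lambda)\varphi\le0 .
\]
So $Z_t$ is a non-negative supermartingale, and whp it never exceeds $n|\partial|^{1/2}$. If $\tau\le T$, then $\varphi(X_\tau)=1$ and $\lambda\tau\le1$. Taking logarithms gives (i). \qed
\end{proof}

Passing from an inequality between quadratic forms to a positive solution such as $\varphi$ is classical in the theory of Schr\"odinger operators. Estimate (i) is in the spirit of Landauer's principle \cite{Landauer1961}: Within time $e^s$, removing a node can erase only $O(s)$ bits of the randomness stored in $X_t$.

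\section{Discussion}\label{sec:discussion}

We have proven that the procedure in \cite{Penna2007,Penna2013} does not scale with any polynomial run length. The obstacle is not the low acceptance rate discussed in \cite{Penna2013}. Skipping the rejected proposals saves at most a polynomial factor, and larger samples do not help at all.

Our result is asymptotic, and we have not tried to optimize $\gamma$. It does not invalidate the estimates for up to 31 nodes. The rise seen between 25 and 30 nodes has the direction given by Corollary \ref{cor:est}, but we do not claim that it has the same cause.

The difficulty lies in the MC rather than in the sampling problem. One can draw a uniform DAG \cite{KM2015}, compute the size of its class \cite{WBL2021}, and accept with the reciprocal probability. This gives a uniform EG in polynomial expected time, because the expected number of trials is $\frac{\#DAGs}{\#EGs}=O(1)$.

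Three questions remain open. The first is whether the MC stays trapped for $\exp(\Omega(n))$ transitions from the empty EG, as we expect. The second is whether it converges in polynomial time from a suitable dense EDAG. The third is how fast the MC in \cite{HJY2013} mixes when no sparsity is imposed. Our proof does not apply to that MC, because its transitions can give parents to a node that has lines.

\section*{Appendix A: An Inequality for Chordal Graphs}

We prove Theorem \ref{the:hardy}. The following facts are standard \cite{BP1993,Lauritzen1996,RTL1976}.
\begin{itemize}
\item[(F1)] If $x\subset y$ are chordal graphs on the same nodes, then the missing lines can be added to $x$ one at a time without losing chordality. Deleting a line that lies in only one maximal clique preserves chordality.
\item[(F2)] The maximal cliques of a chordal graph, which we call \emph{bags}, can be arranged in a tree so that the bags containing any given node form a subtree. Conversely, any tree of sets with this property defines a chordal graph. If the tree is rooted, then the root and the sets $B\setminus\mathrm{parent}(B)$ are non-empty and disjoint. In particular, $x$ has at most $j(x)+1$ bags.
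\item[(F3)] A node is \emph{simplicial} if it lies in only one bag. Every leaf of the tree contains a simplicial node. For every clique $Q$, each component of $x-Q$ contains a simplicial node of $x$.
\end{itemize}

We use weighted paths, as in \cite{DS1991,Sinclair1992}. A path is a sequence of distinct chordal graphs in which each step changes one line. Suppose that each path in a family has at most $m$ steps, and that the paths using any given step have total weight at most $\rho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flow}
\sum_{\text{paths}}\text{weight}\cdot g(\text{start})^2\le2m\rho\,\mathcal E(g)+2\sum_{\text{paths}}\text{weight}\cdot g(\text{end})^2 .
\end{equation}
Since $2^{-q}\le e^{-3s}$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_xh(x)g(x)^2\le\frac{s^{O(1)}}{\nu}\,\mathcal E(g)+O(\nu q^22^{-q})\sum_xg(x)^2
\end{equation}
for $h=\epsilon$ and for $h=\iota$. Step 1 treats $\epsilon$, and Steps 2--4 treat $\iota$.

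\subsubsection*{Step 1: Nearly complete graphs.}
Let $j=j(x)\le q$, and fix a largest clique $Q$ of $x$. Choose $u\in Q$ uniformly. Delete the lines from $u$ to the nodes outside $Q$, using (F1). Then delete the lines from $u$ to a uniformly chosen subset of $q$ fixed nodes of $Q\setminus\{u\}$. The weight of this path is $2^{-j}$ times its probability, and its length is at most $2q$.

Suppose that we know $u$ and a graph $z$ on the path. The graph $z-u=x-u$ has at most $q+1$ bags. The set $Q\setminus\{u\}$ is one of them, possibly minus one of the at most $2q$ non-neighbors of $u$ in $z$. This leaves $O(q^2)$ choices for $Q$, and each leaves at most $2^{\nu-|Q|}$ choices for $x$. So the paths through $z$ with a given $u$ have weight $O(q^2/\nu)$. A step determines $u$ up to two choices, hence $\rho=O(q^2/\nu)$. The paths ending at a given graph have weight $O(q^22^{-q})$. Thus \eqref{eq:flow} gives \eqref{eq:goal} for $h=\epsilon$.

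\subsubsection*{Step 2: Rich graphs.}
Put $D=q^8$, $K=q^{10}$ and $\ell=q^{13}$. For a node $v$, let $x$ now range over the chordal graphs on the other $\nu-1$ nodes, and let $x+v$ be $x$ with $v$ added as an isolated node. We have to bound $\sum_v\sum_xg(x+v)^2$.

A set $W$ is \emph{admissible} for $x$ if joining $v$ to $W$ gives a chordal graph. Cliques are admissible. By (F2), so is the union of the bags of a subtree. By (F1), this union remains admissible if we remove any nodes that lie in only one bag of the subtree. Call a node \emph{good} if it lies in at least $2^q$ admissible sets of size at most $\ell$. Call $x$ \emph{rich} if it has at least $\nu/\ell$ good nodes, and \emph{poor} otherwise.

For rich $x$, choose uniformly a good node $u$, and then one of these sets $W\ni u$. Starting from $x+v$, join $v$ first to $u$ and then to the rest of $W$. The weight of the path is its probability. A step determines $v$ up to two choices, and then it determines $x$ and a set of at most $\ell$ neighbors of $v$ that contains $u$. Hence $\rho\le2\ell^2/\nu$. The paths ending at a given graph have weight at most $\nu2^{-q}$. Therefore,
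\begin{equation}\label{eq:rich}
\sum_v\sum_{x\text{ rich}}g(x+v)^2\le\frac{4\ell^3}{\nu}\,\mathcal E(g)+2\nu2^{-q}\sum_yg(y)^2 .
\end{equation}

\subsubsection*{Step 3: The structure of poor graphs.}
Let $x$ be poor. It has at most $q$ isolated nodes, because any node together with any set of isolated nodes is admissible. Call a bag \emph{large} if it has more than $q$ nodes, and \emph{small} otherwise. The nodes in large bags are good, so there are fewer than $\nu/\ell$ of them. The large bags are maximal cliques of the graph induced by these nodes. Hence there are fewer than $\nu/\ell$ large bags, and fewer than $\nu/\ell$ tree edges between two large bags.

We claim that $x$ has at most $\nu/K$ simplicial nodes. Otherwise, at least $\nu/(2K)$ simplicial nodes lie in small bags. List them in the order in which a depth-first walk around the tree first meets their bags. Cut the list into at least $\nu/(3Kq)$ groups of $q+1$ consecutive nodes. Each group spans a piece of the walk, and these pieces share no steps. The walk has at most $2\nu$ steps and uses each tree edge twice. So at least $\nu/(9Kq)$ pieces have at most $18Kq$ steps and use no edge between two large bags.

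Such a piece covers a subtree. A node that lies only in large bags of this subtree lies in just one of them. Hence the union of the small bags of the subtree is admissible, and it has at most $\ell$ nodes. It remains admissible when any nodes of the group are removed. So every node of the group is good, and $x$ has at least $\nu/(9K)$ good nodes. This contradiction proves the claim.

Call a bag \emph{plain} if it is small, contains no simplicial node, and has degree 2 in the tree. The tree has at most $\nu/K$ leaves, so at most $3\nu/K$ bags are not plain. Their degrees sum to at most $6\nu/K$, because all the other bags have degree 2. Root the tree at a leaf. Call a node $u$ \emph{movable} if it meets three conditions.
\begin{itemize}
\item[(M1)] Every bag within distance $2D$ of a bag containing $u$ is plain. The bags containing $u$ then form a path $B_1,\dots,B_k$ leading away from the root, and this path continues with plain bags $B_{k+1},\dots,B_{k+2D}$.
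\item[(M2)] $k\le D$.
\item[(M3)] If $B_k\setminus B_{k+1}=\{u\}$, then $|B_{k+1}\setminus B_k|\le4$.
\end{itemize}
Condition (M1) excludes $O(\nu qD/K)=o(\nu)$ nodes. Condition (M2) excludes at most $\nu q/D$ more. Condition (M3) excludes at most $\nu/5$ more, because the corresponding sets $B_{k+1}\setminus B_k$ are disjoint. So at least $\nu/2$ nodes are movable.

\subsubsection*{Step 4: Paths from poor graphs.}
For poor $x$, choose uniformly a movable node $u$ and a number $d\in\{D+1,\dots,2D\}$. Join $u$ to all of $B_{k+1}\cup\dots\cup B_{k+d}$, and keep $v$ isolated. The result $y$ is chordal by (F2). By (F1), this gives a path from $x$ to $y$ of length at most $2qD$. Its weight is its probability, which is at most $2/(\nu D)$.

We count the graphs $x$ compatible with a given $u$ and a given graph $z$ on the path. Let $U$ consist of $u$ and its neighbors in $z$, so that $|U|\le3qD$.

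First, a bag $Q\supseteq B_k$ of $z$ has at most four nodes outside $B_k$. Indeed, such a node $w$ is a new neighbor of $u$, and it is adjacent in $x$ to all of $B_k\setminus\{u\}$. This forces $B_k\setminus\{u\}\subseteq B_{k+1}$. If $w\notin B_{k+1}$, then also $B_k\setminus\{u\}\subseteq B_{k+2}$, and the nodes of $B_{k+1}\setminus B_{k+2}$ would be simplicial. So $w\in B_{k+1}\setminus B_k$, and (M3) applies. There are at most $|U|$ bags of $z$ containing $u$, and hence $O(q^5D)$ choices for $B_k$.

Second, the set $(B_1\cup\dots\cup B_k)\setminus B_k$ is connected. Indeed, a component that missed the clique $B_1$ would be a component of $x-B_k$ without simplicial nodes, contrary to (F3). Likewise, $(B_{k+1}\cup\dots\cup B_{k+d})\setminus B_k$ is connected. No line joins these two sets. So the former is a component of the graph that $z$ induces on $U\setminus B_k$, and together with $B_k$ it determines $x$. There are at most $|U|$ components, and at most two when $z=y$.

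It follows that $\rho=s^{O(1)}/\nu$. It also follows that at most $O(q^5D)$ paths with a given $u$ end at a given $y$, because $x$, $u$ and $y$ determine $d$. Moreover, $u$ must have degree at least $D$ in $y$. In a poor graph, the degrees of the nodes outside large bags sum to at most $\nu q^2$. As $y$ differs from a poor graph only in the lines at one node, it has $O(\nu q^2/D)$ nodes of degree at least $D$. The paths ending at $y$ thus have total weight at most
\[
O(\nu q^2/D)\cdot O(q^5D)\cdot\frac{2}{\nu D}=O(q^7/D)\le\frac14 .
\]

Finally, take these paths for all $v$ together. Their graphs have at most $q+1$ isolated nodes, counting $v$, so each step is used for at most $q+1$ choices of $v$. By \eqref{eq:flow},
\[
\sum_v\sum_{x\text{ poor}}g(x+v)^2\le\frac{s^{O(1)}}{\nu}\,\mathcal E(g)+\frac12\sum_v\sum_xg(x+v)^2 .
\]
Adding \eqref{eq:rich} and rearranging gives \eqref{eq:goal} for $h=\iota$. \qed

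\section*{Appendix B: Behavior of the Non-Sources}

In this appendix and the next, we consider only times up to $\min(\tau,T)$. Whp, fewer than $n^3T$ clocks ring by then. So we may take union bounds, over nodes, rings and polynomially fine time grids, of events of probability $O(e^{-3s})$.

A non-source is \emph{stuck} if it has a line, and \emph{free} otherwise. The \emph{weight} of a time interval is the integral of $|S_t|$ over it. A node is \emph{settled} if it has been free throughout the preceding interval of weight $C_1s$, where $C_1$ is a large constant. A non-source that is not settled is \emph{loose}. Let $d(y,z)=|\pa(y)\,\triangle\,\pa(z)|$ and $t_0=s^2/n$.

\begin{lemma}\label{lem:settle}
The following statements hold whp.
\begin{itemize}
\item[\rm(a)] If $z$ is settled, then $d(y,z)\ge4$ for all $y\ne z$. Settled nodes stay settled.
\item[\rm(b)] Every clique of non-sources has at most two nodes.
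\item[\rm(c)] Up to time $t_0$, $|S_t|\ge cn$. From then on, at most $s^8$ nodes are isolated or loose.
\item[\rm(d)] The time integral of the number of loose nodes is $O(s^8)$, and $S_t$ gains a node $O(s^8)$ times.
\item[\rm(e)] In any interval of weight $\Lambda$ after $t_0$, the set $S_t$ loses a node $O(\Lambda+s^8)$ times.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The initial period.} Mark a pair $\{u,v\}$ if the clock adding $u-v$ rings in $[0,1/n]$, no other addition clock involving $u$ or $v$ rings in $[0,1/n]$, and the clock deleting $u-v$ is silent in $[0,t_0]$. This has probability $\Theta(1/n)$. Marked pairs are disjoint, and the events for two disjoint pairs are independent up to a factor $1+O(1/n)$. By Chebyshev's inequality, whp at least $cn$ pairs are marked. Their nodes are sources throughout $[0,t_0]$.

Whp, no node gets more than $s^3$ children by time $t_0$. A stuck node needs a line $y-z$ and arrows $u\to y$ and $u\to z$. These come from disjoint sets of clocks, so the expected number of such triples proposed by time $t_0$ is $O(n^3t_0^3)=O(s^6)$. Hence whp at most $s^7$ nodes become stuck by then. Three stuck nodes with a common parent need five such edges on four nodes, or six on five nodes. This has probability $O(n^4t_0^5+n^5t_0^6)=o(1)$.

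Now stop the MC as soon as one of these conclusions fails, (a) or (c) fails, or a line is added between non-sources after $t_0$. Until then, (b) holds and each node has at most $s^8$ loose children. We analyze the stopped MC and show that whp it does not stop.

\emph{Statement (a).} Let $z$ be free, let $P=\pa(z)$, and let $u$ be a source. Changing $P$ to $P'=P\,\triangle\,\{u\}$ can violate only (E4), and it can do so in two ways. First, some node may have parent set $P'\cup\{z\}$. This node is a loose child of $z$, and it determines $u$. Second, $P'$ may be forbidden. If $P\subseteq S_t$, then $P'$ is a clique and $P$ is not, which leaves at most two choices for $u$. Otherwise, $P'=\pa(w)\cup Q$ with $w\in Q$, where $Q$ must consist of the nodes in $P\setminus S_t$ with no child in $P\setminus S_t$. This leaves at most one choice for $u$. In all, at most $s^8+3\le|S_t|/4$ of these changes are rejected.

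Fix $y\ne z$ and let $d=d(y,z)$. While $z$ is free, $d$ increases at rate at least $3|S_t|/4-d$. It decreases, by at most 2, at rate at most $Cd$. By distinguishing whether $d$ is below a small multiple of $|S_t|$, we see that the drift of $e^{-d}$ is at most $-c|S_t|e^{-d}+e^{-cn^{1/4}}$. Let $\Lambda$ be the weight elapsed since $z$ became free. Then $\exp(-d+c\min(\Lambda,C_1s))$ starts below 1 and has drift at most $\exp(cC_1s-cn^{1/4})$. By optional stopping, the probability that $d\le3$ at some time with $\Lambda\ge C_1s$, while $z$ is still free, is at most
\[
e^3\big(e^{-cC_1s}+Te^{-cn^{1/4}}\big)\le e^{-3s}.
\]
A union bound gives the first claim in (a). To get a line or become a source, $z$ would need $d(y,z)\le2$ for some $y\ne z$. This gives the second claim.

\emph{Statements (c) and (e).} An isolated node $v$ can be joined to any other source $u$, unless a loose child of $v$ has parent set $\{u,v\}$. So $v$ gets a line at rate at least $a|S_t|/2$, and whp no node stays isolated for an interval of weight $C_1s$. A source with a line becomes isolated at rate at most $a$, and a loose node at rate at most 2. The total rate is $O(|S_t|)$. By (P), whp every interval of weight $\Lambda$ contains $O(\Lambda+s)$ isolations.

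The interval $[0,t_0]$ has weight greater than $2C_1s$. Hence a node that is isolated or loose at a time $t\ge t_0$, and has never been stuck, became isolated within the preceding weight $2C_1s$. So at most $s^7+O(s)$ nodes are isolated or loose. This gives (c). Only isolated nodes leave $S_t$, so (e) follows too.

\emph{Statement (d).} Let $W$ be the integral and $\beta$ the number of gains. The initial period contributes at most $s^2$ to $W$. Each line between stuck nodes is deleted at rate $a$. So whp all of them are gone by time $t_0+s$, and stuck nodes contribute at most $s^8$.

Call a maximal interval in which a node is free and loose a \emph{spell}. A spell lasts at most $C_1sn^{-1/4}$ time units. There are $O(s^8)$ spells that are in progress at $t_0$ or begin later with the deletion of a line. By (e), a spell that begins after $t_0$ with a departure from $\nu$ sources lasts $O(s/\nu)$ time units. The sum of $1/\nu$ over all departures is $O(\log n+\beta n^{-1/4})$, because a value of $\nu$ can recur only after a gain. Thus $W=O(s^8+s\beta n^{-1/4})$. By (P), whp $\beta\le4W+s$. This gives (d).

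\emph{No new lines between non-sources.} Give each loose node one of its parents as a \emph{tag}, at time $t_0$ and whenever it later leaves $S_t$. A spell is \emph{suspect} if it is in progress at $t_0$ or begins later with the deletion of a line. A spell also becomes suspect when its node loses its own tag, or gets as a parent the tag of another loose node (possibly when the spell begins). The latter events occur at rate $O(s^8)$ per loose node. By (d) and (P), whp there are $s^{O(1)}$ suspect spells. The probability that a clock adding a line between a node in a suspect spell and a loose node ever rings is thus at most $s^{O(1)}n^{-1/4}+o(1)=o(1)$.

Consider the first line $y-z$ added between non-sources after $t_0$. Both nodes are loose and have the same parents. They are not both stuck, because no three stuck nodes have a common parent. Assume that $z$ left the sources more recently than $y$. If it did so before $t_0$, then whichever of the two is free is in a suspect spell. If it did so after $t_0$, then $y$ has lost its tag or $z$ has acquired it, and again one of them is in a suspect spell. So whp no such line is added. \qed
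\end{proof}

From now on, we stop the MC at the first time at which any statement shown to hold whp fails, and at the latest at $\min(\tau,T)$. Lemma \ref{lem:settle} has two consequences.

First, \emph{an arrow into a settled node $z$ is accepted whenever its ends are non-adjacent and it closes no cycle}. Indeed, the new parent set is not a clique of sources, because the old one was not. By (b), any other violation of (E4) would give a node $y\neq z$ with $d(y,z)\le3$.

Second, $|S_t|\le2N$ after $\sigma$ by (d). By (e) and Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
|S_t|\le2Ne^{C(\sigma-t)}\qquad\text{for }t_0\le t\le\sigma .
\end{equation}
In particular, $\sigma\ge t_0+c\log n$ by (c).

\begin{lemma}\label{lem:persist}
There is a constant $\alpha_0\in(0,1/3]$ with the following property. Let $\alpha\le\alpha_0$, and choose $M\ge s/\alpha$ pairs of nodes at time $t$. Suppose that, until some stopping time, each pair without an arrow receives one at rate at least 1 by a single-arrow addition. Then, except with probability $2e^{-c\alpha M}$, either the stopping time comes before $t+\alpha$, or at least $\alpha M/8$ arrows on these pairs persist from $t+\alpha$ until $t+3\alpha$ or the stopping time, whichever is earlier.
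\end{lemma}

\begin{proof}
Mark the first $\lceil\alpha M/4\rceil$ arrows seen on these pairs, including those present at time $t$. Until all marks are placed, new arrows appear at rate at least $M/2$. So all marks are placed by time $t+\alpha$, except with probability $e^{-c\alpha M}$. Marked arrows are deleted at total rate at most $C\alpha M$, at most two at a time. By (P) with $x=\alpha M/100$, fewer than $\alpha M/8$ are deleted by time $t+3\alpha$, provided that $\alpha_0$ is small. \qed
\end{proof}

Two non-adjacent settled nodes can be joined by an arrow in at least one direction. Hence Lemma \ref{lem:persist} and a union bound show that, for both $\alpha=\alpha_0$ and $\alpha=N^{-1/3}$, the following holds whp.
\begin{itemize}
\item[(D)] Let $t$ be a multiple of $\alpha$, and take two disjoint sets of $k\ge s/\alpha$ nodes each, all settled at time $t$. Then at least $\alpha k^2/8$ arrows between the two sets persist throughout $[t+\alpha,t+3\alpha]$.
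\end{itemize}
Indeed, there are at most $n^{2k}$ pairs of sets for each $t$ and $k$, and each fails with probability at most $2e^{-csk}$.

\section*{Appendix C: Counting Departures and Vetoes}

\subsubsection*{Proof of estimate (ii).}
Let $\alpha=N^{-1/3}$ and $k=\lceil s/\alpha\rceil$. For each multiple $t$ of $\alpha$, let $Y$ be the set of nodes settled at time $t$. At time $t+\alpha$, fix a topological order of the arrows, and let $F$ consist of the first $\lceil8k/\alpha\rceil$ nodes of $Y$. (The set $Y$ is large enough when $t\ge\sigma-3\alpha$.) Apply Lemma \ref{lem:persist}, from time $t+\alpha$, to the pairs formed by a source $v$ and the nodes in $F$. Whp, for all $t$ and $v$, the node $v$ has at least $k$ children in $F$ at each time $r\in[t+2\alpha,t+3\alpha]$ by which it has never left the sources.

Consider such $v$ and $r$, with $r\ge\sigma$. Let $U$ be the set of nodes in $Y$ that are not descendants of $v$ at time $r$. Then $|F\setminus U|\ge k$. If also $|U\setminus F|\ge k$, then (D) gives an arrow between these two sets that has been present since time $t+\alpha$. By the choice of $F$, it points from $F\setminus U$ to $U\setminus F$, which contradicts the definition of $U$. So $|U|\le|F|+k=O(sN^{2/3})$. By Lemma \ref{lem:settle}(c,e) and \eqref{eq:gronwall}, there are $O(\alpha N+s^8)$ non-sources outside $Y$. Hence all but $O(sN^{2/3})$ non-sources are descendants of $v$.

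Now let $v$ be isolated. An arrow $u\to v$ can be added only if $u$ is not a descendant of $v$ and, by (E4), not a source. This happens at rate $O(sN^{2/3})$. An immorality at $v$ needs two non-descendants, so it is added at rate $O(N^2/n)=O(1)$. Thus nodes leave the sources for the first time at rate $O(sN^{2/3})\,\iota(X_r)$. While $|S_r|\ge N/2$, this is at most $s^{O(1)}N^{-1/3}V(X_r)$. By Lemma \ref{lem:settle}(d), going from $N$ to $N/2$ sources takes at least $N/3$ first departures. So (P) shows that, whp, $\tau\le T$ implies
\[
N/3\le s^{O(1)}N^{-1/3}H(\tau)+s .
\]
This is (ii). \qed

\subsubsection*{Proof of estimate (iii).}
Call a node $z$ \emph{blocking} if $\pa(z)\subseteq S_t$ and exactly one pair in $\pa(z)$ is non-adjacent. A veto is a proposal to add the missing line of a blocking node. We show that blocking is rare unless $X_t$ is nearly complete, in which case the term $\epsilon$ in $V$ accounts for it.

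\emph{Old nodes.} Let $\delta=\log s$. A node is \emph{old} at time $r$ if it was settled at time $r-\delta-1$. A veto is \emph{old} if some old node causes it. All other incidents are \emph{external}. By \eqref{eq:gronwall}, at most $s^{O(1)}N$ nodes settle after time $\sigma-\delta-1$. Together with Lemma \ref{lem:settle}(d), this shows that the number of non-sources that are not old has integral at most $s^{O(1)}N$ after $\sigma$. Each of them causes vetoes at rate at most $a$. Moreover, $S_t$ changes $O(N)$ times after $\sigma$. By (P), whp there are at most $s^{O(1)}N$ external incidents, and we include this among the stopping conditions.

By (P), of any $m\ge s^2$ given arrows at least half survive for a further time $c$, except with probability $e^{-cs^2}$. Iterating this $O(\delta)$ times gives a number $d_0=s^{O(1)}$ with the following property. If a node has more than $d_0$ settled parents at some moment in $[r-\delta,r]$, then it still has one at time $r$, except with probability $e^{-cs^2}$. Such a node is not blocking at time $r$. The exceptional probability is negligible even when summed over the nodes and integrated over $r\le T$. So, in bounding the expected number of old vetoes, we need only consider nodes with at most $d_0$ settled parents throughout $[r-\delta,r]$. For $r\ge\sigma+\delta$, these nodes have at most $3N$ parents throughout that interval.

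Let $\Top(t)$ be the set of nodes settled at time $t-1$ that have at most $d_0$ settled parents at time $t$. It spans at most $d_0|\Top(t)|$ arrows. So (D) with $\alpha=\alpha_0$ gives $|\Top(t)|=s^{O(1)}$. In particular, old vetoes occur at rate at most $s^{O(1)}$.

\emph{Random parents.} Condition on the history up to time $t=r-\Delta$, where $\Delta\in\{1,\delta\}$, and on the line clocks in $[t,r]$. Let $z\in\Top(t)$, and let $O$ be a set of $k\le q$ sources determined by this information. We restrict attention to the event that the set of sources is constant in $[t,r]$ and $z$ has at most $3N$ parents there.

For $u\in O$, let $\xi_u=1$ if the last ring in $[t,r]$ of the two clocks of the arrow $u\to z$ is an addition, and let $\xi_u=0$ otherwise. The $\xi_u$ are independent, with mean $(1-e^{-2\Delta})/2$. If $\xi_u=1$, then $u\in\pa(z)$ at time $r$, unless the arrow has been deleted as part of an immorality. Given also the arrow clocks, deletions of immoralities hit an arrow from $O$ to $z$ at rate at most $3bkN/n$. So the probability of at least $i$ such deletions is at most $\eta^i$, where $\eta=s^{O(1)}n^{-1/2}$. For $\Delta=\delta$, the probability that $z$ has at most one parent in $O$ at time $r$ is therefore at most
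\begin{equation}\label{eq:bits}
\sum_{i\ge0}\eta^i\,(k+1)^{2i+1}\Big(\frac{1+s^{-2}}{2}\Big)^k=O(q2^{-k}).
\end{equation}

\emph{Fresh vetoes.} Let $\zeta$ be any stopping time no later than the one at which we stop the MC. Put
\[
\bar I=\E\,I(\zeta),\qquad \bar\epsilon=\E\int_\sigma^\zeta\epsilon(X_r)\,dr,\qquad j_0=\tfrac18\log_2n,
\]
where the random quantities are 0 if $\zeta<\sigma$. The expected time spent with $j(X_r)<j_0$ is at most $n^{1/8}\bar\epsilon$.

An old veto at a time $r\ge\sigma+\delta$ is \emph{fresh} if there is no incident in $[r-\delta,r)$. The expected number of fresh vetoes with $j(X_r)<j_0$ is at most $s^{O(1)}n^{1/8}\bar\epsilon$. For the others, fix $r$. Let $X'$ be obtained from $X_{r-\delta}$ by performing all the line proposals in $[r-\delta,r)$ that preserve chordality. Then $X'$ is determined by the conditioning above with $\Delta=\delta$, and $X'=X_r$ unless an incident occurs in that interval.

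A blocking node has at most one parent outside some bag of $X_r$. The graph $X'$ has at most $j(X')+1$ bags, and each of them misses at least $j(X')$ nodes. For each bag, apply \eqref{eq:bits} to a set $O$ of $\min(j(X'),q)$ nodes outside it, and sum over $z\in\Top(r-\delta)$. The conditional expected rate at time $r$ of the remaining fresh vetoes is then at most
\begin{multline*}
s^{O(1)}\big(\epsilon(X')\,\mathbf 1[j(X')\ge j_0]+N2^{-q}\big)\\
\le s^{O(1)}\big(\epsilon(X_r)+n^{-1/8}\,\mathbf 1[\text{incident in }[r-\delta,r)]+N2^{-q}\big).
\end{multline*}
We integrate this over the $r$ with $\sigma\le r-\delta<\zeta$, a condition known at time $r-\delta$. The times $r>\zeta$ contribute at most $s^{O(1)}$. Hence the expected number of fresh vetoes is at most
\begin{equation}\label{eq:fresh}
s^{O(1)}\big(1+n^{1/8}\bar\epsilon+n^{-1/8}\bar I\big).
\end{equation}

\emph{The other old vetoes.} The expected number of old vetoes before time $\sigma+\delta+1$ is $s^{O(1)}$. So is the expected number in the unit of time after each external incident or fresh veto. Consider any remaining old veto, at time $r$. The first incident in $[r-1,r]$ is an old veto that is not fresh. So there is an incident in $[r-\delta-1,r-1)$. Moreover, the set of sources is constant in $[r-1,r]$.

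The times with $j(X_{r-1})<j_0$ contribute at most $s^{O(1)}n^{1/8}\bar\epsilon$ in expectation. At the other times, $X_{r-1}$ has $\lceil j_0/2\rceil$ disjoint non-adjacent pairs, because the nodes outside a maximal family of such pairs form a clique. Let $O$ be their union, let $\Delta=1$, and let $z\in\Top(r-1)$. Given the history up to time $r-1$, each pair $\{u,w\}$ independently has probability at least $c$ that $\xi_u=\xi_w=1$ and that the clock adding $u-w$ is silent in $[r-1,r]$. If this happens for two pairs, and no deletion of an immorality hits an arrow from $O$ to $z$, then $z$ is not blocking at time $r$. So $z$ is blocking with probability at most $e^{-cj_0}+\eta\le n^{-c}$. Each incident is relevant to an interval of times $r$ of length $\delta$. Hence the expected number of these vetoes is at most $s^{O(1)}n^{-c}\bar I$.

\emph{Conclusion.} Adding these bounds to \eqref{eq:fresh} and to the number of external incidents, we obtain
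\[
\bar I\le s^{O(1)}\big(N+n^{1/8}\bar\epsilon+n^{-c}\bar I\big).
\]
Since $\bar I$ is finite, the last term can be absorbed into the left-hand side. Since $\epsilon\le s^\kappa n^{-1/4}V$, it follows that
\[
\E\,I(\zeta)\le s^{O(1)}\big(N+n^{-1/8}\,\E\,H(\zeta)\big).
\]
Now let $\zeta_m$ be the time at which $H$ reaches $2^m$ or the MC is stopped, whichever is earlier. As $H\le2n^2T$, only $O(s)$ values of $m\ge0$ matter. By Markov's inequality, with failure probability $s^{-2}$ for each $m$, whp $I(\zeta_m)\le s^{O(1)}(N+n^{-1/8}2^m)$ for all of them. Taking the least $m$ with $2^m>H(\tau)$ gives (iii). \qed

\end{document}
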